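\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Tan}{\mathsf{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}

\title{Convex-Submodular Minimax Optimization:\\ The Optimal Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

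\begin{document}
\maketitle

\begin{abstract}
In a convex-submodular minimax problem, one player chooses a point in a convex set and the other answers with an independent set of a matroid. The loss is smooth and convex in the point, and monotone and submodular in the set. The known dimension-free methods reach the approximation ratio $1-1/e$ with additive error $\epsilon$ in $O(1/\epsilon^2)$ iterations, and the rate $O(1/\epsilon)$ is known only at ratio $1/2$. We show that the optimal rate at ratio $1-1/e$ is $\Theta(1/\sqrt\epsilon)$. For sets of at most $k$ out of $n$ elements, our randomized method evaluates the loss and its gradient $O(nk\sqrt{LR^2/\epsilon})$ times, where $L$ is the smoothness constant and $R$ is the initial distance to a solution. For every matroid we obtain the same ratio and rate with a larger polynomial factor in $n$. We need neither bounded gradients nor an oracle for the multilinear extension. The main idea is to let a greedy algorithm carry an affine lower bound on the loss of its current set. We also prove that randomization is necessary: for $\beta<\alpha$, no deterministic method attains ratio $\alpha$ with $\mathrm{poly}(n)(LR^2/\epsilon)^{\beta}$ queries.
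\end{abstract}

\section{Introduction}

Many robust learning tasks ask for a continuous decision that does well against the worst subset of a ground set. \citet{adibi} formalized such tasks as the \emph{convex-submodular minimax problem}
\begin{equation}\label{eq:main}
\OPT=\min_{x\in\X}\bar\phi(x),\qquad \bar\phi(x)=\max_{S\in\I}f(x,S).
\end{equation}
Here $\X\subseteq\R^d$ is closed and convex, and $\I$ is a matroid of rank $k$ on a ground set $V$ of size $n$. The function $f:\R^d\times2^V\to\R_+$ is convex in $x$, and monotone and submodular in $S$. The goal is a point $\hat x$ with $\alpha\bar\phi(\hat x)\le\OPT+\epsilon$. They showed that constant ratios $\alpha>1-1/e$ are hard. Their main algorithmic theorem attains $\alpha=1-1/e$ for smooth $f$ under a cardinality constraint, using $O(1/\epsilon^2)$ runs of the greedy algorithm. \citet{zhang} later obtained this ratio for all matroids, again at the rate $O(1/\epsilon^2)$.

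By comparison, the maximum of an explicit list of smooth convex functions can be minimized in $O(1/\sqrt\epsilon)$ iterations \citep[Section~2.3]{nesterov04}. That method linearizes every function on the list, and in Problem~\eqref{eq:main} the list can be exponentially long. The greedy algorithm does not apply to the linearizations, since they need not be submodular in $S$.

In this paper we obtain the accelerated rate with polynomially many queries per iteration. Table~\ref{tab} compares the guarantees.

\begin{table}[t]
\caption{Guarantees for Problem~\eqref{eq:main}, with constants such as $L$ and $R$ omitted. GG, EGG and EGCE are due to \citet{adibi}, and Boosting GG to \citet{zhang}. $F$ is the multilinear extension. The last four methods are randomized.}\label{tab}
\vspace{2mm}
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Alg. & Constraint & Approx.\ ratio & Oracle cost\\ \hline
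GG, EGG & cardinality & $1-1/e$ & $O(nk/\epsilon^2)$ queries\\
GG, EGG & matroid & $1/2$ & $O(nk/\epsilon^2)$ queries\\
EGCE & matroid & $1/2$ & $O(1/\epsilon)$ exact gradients of $F$\\
Boosting GG & matroid & $1-1/e$ & $O(1/\epsilon^2)$ stochastic gradients of $F$\\ \hline
MG (Theorem~\ref{thm:MG}) & cardinality & $1-1/e$ & $O(nk/\sqrt\epsilon)$ queries\\
MLS (Theorem~\ref{thm:MLS}) & matroid & $1-1/e-\delta$ & $O_\delta(nk^2/\sqrt\epsilon)$ queries, all feasible\\
MCG (Theorem~\ref{thm:MCG}) & matroid & $1-1/e$ & $\mathrm{poly}(n)/\sqrt\epsilon$ queries\\ \hline
\end{tabular}
\end{table}

\subsection{Our Contributions}

\noindent\textbf{Lower bounds on the rate.}
We prove that a deterministic algorithm with ratio $\alpha$ cannot have query complexity $\mathrm{poly}(n)(LR^2/\epsilon)^\beta$ for any $\beta<\alpha$ (Theorem~\ref{thm:det}). Since $1-1/e>1/2$, the accelerated rate at ratio $1-1/e$ requires randomization. Randomized algorithms need $\Omega(\sqrt{LR^2/\epsilon})$ queries at every constant ratio, by a classical argument (Proposition~\ref{prop:rand}).

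\vspace{2mm}
\noindent\textbf{Algorithms with the optimal rate.}
We give three methods that match the latter bound in $L$, $R$ and $\epsilon$.
(i)~\emph{Minorant Greedy} (MG) attains the greedy ratio $1-(1-1/k)^k$ under a cardinality constraint with $O(nk\sqrt{LR^2/\epsilon})$ queries. A restarted version converges linearly for strongly convex losses.
(ii)~\emph{Minorant Local Search} (MLS) attains $1-1/e-\delta$ for every matroid and every fixed $\delta>0$. Like MG, it queries only feasible sets and needs smoothness only for those sets.
(iii)~\emph{Minorant Continuous Greedy} (MCG) attains $1-1/e$ itself for every matroid, provided $f(\cdot,S)$ is smooth for all $S\subseteq V$.

Each method also returns an upper bound on $\bar\phi(\hat x)$ that is valid in every run, so its guarantee can be amplified to hold with high probability. The faster rate comes with heavier steps. Our methods take a gradient at each set they evaluate, whereas GG takes one per greedy run, and they solve an explicit convex program where GG computes one projection.

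\subsection{Related Work}

The closest works are those of \citet{adibi} and \citet{zhang}. The latter also treats non-monotone losses, which we do not. \citet{mualem} study minimax problems in which both players choose sets.

Another related line of work is robust and multiobjective submodular maximization, which concerns the max-min order. \citet{chen} find mixed strategies by playing no-regret learning against approximate best responses. \citet{cvz} choose each direction of continuous greedy by a linear program, and \citet{spaeh} sample each greedy element from the solution of a linear program. When $f$ is linear in $x$ and $\X$ is a simplex, MG reduces to a sampling rule of this kind. Our new ingredient is the passing of affine minorants from round to round, which handles nonlinear $f$ and keeps every subproblem convex.

We use several known tools. The inner loop is Nesterov's method with dual averaging of tangent planes \citep{nesterov04,nesterov05,tseng}. The potential in MLS is that of \citet{bf}, who build on \citet{fw}. MCG is a sampled form of continuous greedy \citep{ccpv}, run slightly past time one as in \citet{fns}. Its analysis takes a union bound over transcripts, as is common in adaptive data analysis. Theorem~\ref{thm:det} uses the approximate submodularity of Kolmogorov complexity \citep{hammer}. Submodular functions that are small on a prescribed family of nearly disjoint sets were constructed earlier by \citet{balcan}.

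\section{Convex-Submodular Minimax Optimization}

We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$. Elements that lie in no independent set can be deleted, so we assume that all singletons are independent and that $n\ge2$. Let $\K$ be the convex hull of the indicator vectors of bases. We assume that $\bar\phi$ has a minimizer $x^*$ in $\X$, and that a point $x_0\in\X$ with $\|x_0-x^*\|\le R$ is given. A \emph{query} $(x,S)$ returns $f(x,S)$ and $\nabla_xf(x,S)$.

\begin{defi}[\citealp{adibi}]
A point $\hat x\in\X$ is an $(\alpha,\epsilon)$-approximate minimax solution if $\alpha\bar\phi(\hat x)\le\OPT+\epsilon$.
\end{defi}

\begin{defi}
A random pair $(\hat x,U)\in\X\times\R$ is a certified $(\alpha,\epsilon)$-solution if $\bar\phi(\hat x)\le U$ always holds and $\alpha\,\E U\le\OPT+\epsilon$.
\end{defi}

The second notion yields the first with high probability. For $0<\alpha'<\alpha\le1$, Markov's inequality gives
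\[
\Pr[\alpha'U>\OPT+\epsilon]\le\alpha'/\alpha\le1-(\alpha-\alpha').
\]
Hence, among $\lceil\ln(1/p)/(\alpha-\alpha')\rceil$ independent runs, the one with the smallest $U$ gives an $(\alpha',\epsilon)$-approximate minimax solution with probability at least $1-p$.

We call a function $L$-smooth if its gradient is $L$-Lipschitz, and we use two smoothness conditions, with $L>0$. The first is the smoothness assumption of \citet{adibi}. The second also covers the infeasible sets over which the multilinear extension averages.

\begin{assumption}\label{a:feas}
The function $f(\cdot,S)$ is $L$-smooth for every $S\in\I$.
\end{assumption}

\begin{assumption}\label{a:all}
The function $f(\cdot,S)$ is $L$-smooth for every $S\subseteq V$.
\end{assumption}

We seek query bounds that are polynomial in $n$ and independent of $d$, so the hard instances below may have large dimension. The first limit is inherited from smooth convex minimization \citep{ny,ws}.

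\begin{proposition}\label{prop:rand}
Fix $L,R>0$, a matroid and an integer $p\ge1$. For every randomized algorithm that makes fewer than $p$ queries, all at points of $\X$, there is an instance satisfying Assumption~\ref{a:all} with $\OPT=0$ and $\E\bar\phi(\hat x)\ge LR^2/(64p^2)$.
\end{proposition}

The second limit comes from the discrete variable.

\begin{theorem}\label{thm:det}
Let $0<\beta<\alpha\le1$ and $c\ge0$. There is a $k$ such that the following holds for all sufficiently large $n$, with $\epsilon=1$, $L=32k^2n^4$ and $R^2=12k^2n^k$. For every deterministic algorithm there is an instance with the constraint $|S|\le k$ on which the algorithm either makes more than $n^c(LR^2/\epsilon)^\beta$ queries or fails to return an $(\alpha,\epsilon)$-approximate minimax solution. The instance satisfies Assumption~\ref{a:all}, has uniformly bounded gradients, and has compact $\X$.
\end{theorem}

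At ratio $1-1/e$, the deterministic exponent of $1/\epsilon$ is therefore at least $1-1/e\approx0.632$. We now show that the randomized exponent is $1/2$. All proofs are in the Appendix.

\section{Algorithms}

Our three methods share one subroutine.

\vspace{2mm}
\noindent\textbf{Accelerated subroutine.}
Let $(g_i)$ be a finite family of smooth convex functions, let $b$ be affine, and let $\Y$ be a polytope of nonnegative vectors whose entries sum to $k$. Define
\begin{equation}\label{eq:Phi}
\Phi(x)=\max_{y\in\Y}\sum_iy_ig_i(x)-b(x).
\end{equation}
Write $\Tan_zg(x)=g(z)+\langle\nabla g(z),x-z\rangle$ and $\Gamma_s=s(s+1)/2$. The routine $\textsc{Accel}((g_i),\Y,b,v,\rho,N)$ starts from $w_0=v_0=v\in\X$. For $s=1,\dots,N$ it sets
\begin{align*}
z_s&=(\Gamma_{s-1}w_{s-1}+s\,v_{s-1})/\Gamma_s,\\
(v_s,y_s)&=\text{a saddle point of }\ \min_{x\in\X}\max_{y\in\Y}\ \sum_iy_i\Tan_{z_s}g_i(x)-b(x)+\frac{\rho}{2s}\|x-v_{s-1}\|^2,\\
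w_s&=(\Gamma_{s-1}w_{s-1}+s\,v_s)/\Gamma_s.
\end{align*}
It returns $(w,v^+,\bar y,\M)$, where $w=w_N$, $v^+=v_N$, and
\[
\bar y=\sum_{s=1}^N\frac{s\,y_s}{\Gamma_N},\qquad
\M_i=\sum_{s=1}^N\frac{s\,y_{s,i}}{\Gamma_N\bar y_i}\,\Tan_{z_s}.
\]
If $\bar y_i=0$ we set $\M_i=\Tan_{z_1}$. Each operator $\M_i$ is linear. For any differentiable convex $g$, the function $\M_ig$ is an average of tangent planes, so it is affine and $\M_ig\le g$. We call such a function an \emph{affine minorant} of $g$.

\begin{lemma}\label{lem:accel}
If every $g_i$ is convex and $L'$-smooth and $\rho\ge2kL'$, then for all $x\in\X$,
\begin{equation}\label{eq:accel}
\Phi(w)\le\sum_i\bar y_i\,\M_ig_i(x)-b(x)+\frac{\rho}{N(N+1)}\left(\|x-v\|^2-\|x-v^+\|^2\right).
\end{equation}
\end{lemma}

\begin{remark}
The saddle point problem is explicit, so solving it takes no queries. Its dual maximizes a smooth concave function over $\Y$, and each dual gradient costs one projection onto $\X$. An approximate solution suffices, at a cost logarithmic in the accuracy; see Appendix~\ref{app:accel}.
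\end{remark}

Unless stated otherwise, we take
\[
N=\big\lceil\sqrt{2LR^2/\epsilon}\,\big\rceil .
\]

\subsection{A Greedy-based Algorithm}

For any set $S$ and any base $B$, monotonicity and submodularity give
\begin{equation}\label{eq:greedy}
f(x,B)\le\sum_{i\in B}f(x,S+i)-(k-1)f(x,S).
\end{equation}
Maximizing over $B$ bounds $\bar\phi(x)$ in terms of at most $n+1$ sets. This bound is not convex in $x$, because of the last term. If we replace $f(\cdot,S)$ by an affine minorant $\ell$, the bound stays valid and takes the convex form~\eqref{eq:Phi}.

It remains to find a minorant that is large at the unknown point $x^*$. The dual solution provides one. If the minimum of the bound is small, we have found a good point. If it is large, then by Lemma~\ref{lem:accel} the minorants of the sets $S+i$ exceed $\ell$ at $x^*$ on average, and we move to one of these sets at random. This cannot go on for long, since a minorant for a feasible set is at most $\OPT$ at $x^*$.

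\vspace{2mm}
\noindent\textbf{Minorant Greedy.}
The resulting method is Option~I of Algorithm~\ref{alg:MG}. It keeps one pair $(S,\ell)$ and, in each of $k$ rounds, adds element $i$ with probability $\bar y_i/k$. We use the convention $0^0=1$.

\begin{algorithm}[t]
\caption{Option I: Minorant Greedy (MG). Option II: Minorant Continuous Greedy (MCG).}\label{alg:MG}
\begin{algorithmic}
\State \textbf{Option I:} $T=k$, $h=1/k$, $m=1$. \qquad \textbf{Option II:} $T,h,m$ as in \eqref{eq:params}.
\State \textbf{Initialize} $v=x_0$, and $S^a=\emptyset$, $\ell^a\equiv0$ for $a=1,\dots,m$.
\For{$t=1$ to $T$}
\State $g_i=\frac1m\sum_af(\cdot,S^a+i)$ for $i\in V$, \quad $b=\frac{k-1}{m}\sum_a\ell^a$, \quad $\rho_t=2kL/(1-h)^{T-t}$
\State $(x_t,v,\bar y,\M)\gets\textsc{Accel}((g_i),\K,b,v,\rho_t,N)$, \quad $U_t=\Phi(x_t)$
\State Draw a base $B_t$ with $\Pr[i\in B_t]=\bar y_i$ for all $i$.
\For{each $a$ independently}
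\State With probability $kh$, draw $i\in B_t$ uniformly and set
\State \qquad $(S^a,\ell^a)\gets\big(S^a+i,\ \M_if(\cdot,S^a+i)\big)$.
\EndFor
\EndFor
\State \Return the pair $(\hat x,U)=(x_t,U_t)$ with the smallest $U_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:MG}
Let $\I=\{S:|S|\le k\}$, let Assumption~\ref{a:feas} hold, and put $\alpha_k=1-(1-1/k)^k$. MG makes at most $nk(N+1)$ queries. Its output satisfies $\bar\phi(\hat x)\le U$, and its final set $\hat S\in\I$ satisfies
\begin{equation}\label{eq:MG}
\alpha_k\,\E U\le\E f(x,\hat S)+\frac{2L\|x-x_0\|^2}{N(N+1)}\qquad\text{for every }x\in\X.
\end{equation}
In particular, $(\hat x,U)$ is a certified $(\alpha_k,\epsilon)$-solution.
\end{theorem}

Since $\alpha_k\ge1-e^{-1-1/(2k)}\ge1-1/e+1/(8k)$, the best of $\lceil8k\ln(1/p)\rceil$ runs is a $(1-1/e,\epsilon)$-approximate minimax solution with probability at least $1-p$. Restarting the subroutine gives a linear rate under strong convexity.

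\begin{corollary}\label{cor:sc}
In the setting of Theorem~\ref{thm:MG}, suppose that $f(\cdot,S)$ is $\mu$-strongly convex for all $S\in\I$ and that $\X$ has diameter at most $D$. Then a certified $(\alpha_k,\epsilon)$-solution can be found with $O\big(nk\sqrt{L/\mu}\,\log(2+k\mu D^2/\epsilon)\big)$ queries.
\end{corollary}

\subsection{A Replacement-based Algorithm}

For a general matroid, the set built by MG need not be independent. One remedy is to maintain a base and replace one element at a time.

Fix an integer $r\ge1$ and put $q=1+1/r$. A \emph{colored base} is a base $A$ whose elements have colors in $[r]=\{1,\dots,r\}$. For $J\subseteq[r]$, let $A_J$ be the set of elements with a color in $J$. Let $\varphi_s(x,A)$ be the average of $f(x,A_J)$ over all $J$ of size $s$. Up to scaling, the potential of \citet{bf} is
\[
G(x,A)=\sum_{s=1}^r\frac{q^{s-1-r}}{s}\,\varphi_s(x,A).
\]
Its coefficients are nonnegative, so it is convex in $x$. A \emph{move} $\pi=(j,o,c)$ removes $j\in A$ and inserts $o$ with color $c$, where $A-j+o$ must be a base and $o=j$ is allowed. Call the result $A^\pi$. Let $\Y_A$ be the set of nonnegative vectors indexed by moves in which, for each $j\in A$, the moves removing $j$ have total weight one.

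\vspace{2mm}
\noindent\textbf{Minorant Local Search.}
Algorithm~\ref{alg:MLS} carries an affine minorant of $G(\cdot,A)$ and samples its next move from the dual solution.

\begin{algorithm}[t]
\caption{Minorant Local Search (MLS)}\label{alg:MLS}
\begin{algorithmic}
\State \textbf{Initialize} $r=\lceil1/\delta\rceil$, $T=2kr^2$, $\rho=2k(r+1)L$, $v=x_0$, $\ell\equiv0$, and any colored base $A$.
\For{$t=1$ to $T$}
\State $g_\pi=G(\cdot,A^\pi)+f(\cdot,A)/k$ for every move $\pi$
\State $(x_t,v,\bar y,\M)\gets\textsc{Accel}((g_\pi),\Y_A,k\ell,v,\rho,N)$, \quad $U_t=\Phi(x_t)/(1-q^{-r})$
\State Draw $\pi$ with probability $\bar y_\pi/k$ and set $(A,\ell)\gets\big(A^\pi,\ \M_\pi G(\cdot,A^\pi)\big)$.
\EndFor
\State \Return the pair $(\hat x,U)=(x_t,U_t)$ with the smallest $U_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:MLS}
Let $\I$ be any matroid, let Assumption~\ref{a:feas} hold, and let $0<\delta\le1/2$. MLS returns a certified $(1-1/e-\delta,\epsilon)$-solution after $O(2^{1/\delta}\delta^{-2}nk^2N)$ queries, all on independent sets.
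\end{theorem}

\subsection{An Algorithm Based on the Continuous Extension}

To remove the loss $\delta$, we let the sets become infeasible and grow $m$ of them together. In each round, all of them sample from one common base. For large $m$, their average value at $x^*$ cannot much exceed the maximum of the multilinear extension over the matroid polytope, which is $\OPT$.

\vspace{2mm}
\noindent\textbf{Minorant Continuous Greedy.}
This is Option~II of Algorithm~\ref{alg:MG}, with the parameters
\begin{equation}\label{eq:params}
\theta=1+\frac1{2n},\quad T=\Big\lceil\frac{2k}\delta\Big\rceil,\quad
\lambda=\frac\theta T,\quad h=\frac{1-e^{-k\lambda}}k,\quad
m=\Big\lceil\frac{kT\ln n}{\delta^2}\Big\rceil .
\end{equation}

\begin{theorem}\label{thm:MCG}
Let $\I$ be any matroid, let Assumption~\ref{a:all} hold, and let $0<\delta\le1/5$. MCG returns a certified $\big(1-\frac1e+\frac1{8n}-3\delta,\ \epsilon\big)$-solution after $O(nk^3\delta^{-4}N\log n)$ queries.
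\end{theorem}

With $\delta=1/(48n)$, the ratio is $1-1/e+1/(16n)$ and a run takes $O(n^5k^3N\log n)$ queries. The best of $\lceil16n\ln(1/p)\rceil$ runs is then a $(1-1/e,\epsilon)$-approximate minimax solution with probability at least $1-p$.

\section{Conclusion}

Up to polynomial factors in $n$, the dimension-free randomized query complexity of smooth convex-submodular minimax optimization at ratio $1-1/e$ is $\sqrt{LR^2/\epsilon}$, for every matroid. Deterministic algorithms cannot attain this rate. We have not shown that our dependence on $n$ and $k$ is optimal, and the factor for MCG is large. The exact deterministic exponent also remains open.

\begin{thebibliography}{99}\small
\bibitem[Adibi et~al.(2022)]{adibi} A.~Adibi, A.~Mokhtari, and H.~Hassani. Minimax optimization: The case of convex-submodular. \emph{AISTATS}, 2022. arXiv:2111.01262.
\bibitem[Balcan and Harvey(2011)]{balcan} M.-F. Balcan and N.~Harvey. Learning submodular functions. \emph{STOC}, 2011.
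\bibitem[Boucheron et~al.(2013)]{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Buchbinder and Feldman(2024)]{bf} N.~Buchbinder and M.~Feldman. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. \emph{FOCS}, 2024. arXiv:2408.03583.
\bibitem[Calinescu et~al.(2011)]{ccpv} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 40(6), 2011.
\bibitem[Chekuri et~al.(2009)]{cvz} C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen. Dependent randomized rounding for matroid polytopes and applications. arXiv:0909.4348, 2009.
\bibitem[Chen et~al.(2017)]{chen} R.~Chen, B.~Lucier, Y.~Singer, and V.~Syrgkanis. Robust optimization for non-convex objectives. \emph{NeurIPS}, 2017.
\bibitem[Feldman et~al.(2011)]{fns} M.~Feldman, J.~Naor, and R.~Schwartz. A unified continuous greedy algorithm for submodular maximization. \emph{FOCS}, 2011.
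\bibitem[Filmus and Ward(2014)]{fw} Y.~Filmus and J.~Ward. Monotone submodular maximization over a matroid via non-oblivious local search. \emph{SIAM J. Comput.}, 43(2), 2014.
\bibitem[Hammer et~al.(2000)]{hammer} D.~Hammer, A.~Romashchenko, A.~Shen, and N.~Vereshchagin. Inequalities for Shannon entropy and Kolmogorov complexity. \emph{J. Comput. Syst. Sci.}, 60(2), 2000.
\bibitem[Mualem et~al.(2024)]{mualem} L.~Mualem, E.~Elenberg, M.~Feldman, and A.~Karbasi. Submodular minimax optimization: Finding effective sets. \emph{AISTATS}, 2024.
\bibitem[Nemirovski and Yudin(1983)]{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Nesterov(2004)]{nesterov04} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Nesterov(2005)]{nesterov05} Y.~Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.}, 103, 2005.
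\bibitem[Schrijver(2003)]{schrijver} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem[Spaeh and Miyauchi(2025)]{spaeh} F.~Spaeh and A.~Miyauchi. An asymptotically optimal approximation algorithm for multiobjective submodular maximization at scale. arXiv:2505.09525, 2025.
\bibitem[Tseng(2008)]{tseng} P.~Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
\bibitem[Woodworth and Srebro(2016)]{ws} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem[Zhang et~al.(2024)]{zhang} Q.~Zhang, Z.~Wan, Z.~Deng, Z.~Chen, X.~Sun, J.~Zhang, and Y.~Yang. Boosting gradient ascent for continuous DR-submodular maximization. arXiv:2401.08330, 2024.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:rand}}

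This is the standard chain argument, included to check that it works with a nonnegative loss and $\OPT=0$.

Split $\R^d$ into $p$ blocks of dimension $d'$. Let $u_j$ be a uniformly random unit vector in block $j$, independently for each $j$. Let $\X$ be the ball of radius $R$ around $x_0=0$. Put $a=R/\sqrt p$, $c=a/(4p)$, $\zeta_0(x)=a$ and $\zeta_j(x)=\langle u_j,x\rangle$, and define
\[
g_t(x)=\frac L8\sum_{j=1}^t\big(\zeta_{j-1}(x)-\zeta_j(x)-c\big)_+^2,\qquad f(x,S)=g_p(x).
\]
The function $g_p$ is convex and nonnegative. It is $L$-smooth because the difference operator has norm at most $2$. It vanishes at $a\sum_ju_j\in\X$, so $\OPT=0$.

Assume that the algorithm makes exactly $p-1$ queries, and regard its output as a last query point $x_p$. Simulate it by answering query $t$ with $g_t$. In the simulation, $x_t$ is independent of $u_t,\dots,u_p$, so $\E\zeta_j(x_t)^2\le R^2/d'$ for $j\ge t$. For large $d'$, with probability at least $1/2$ we have $|\zeta_j(x_t)|<c/2$ for all $1\le t\le j\le p$. On this event $g_p=g_t$ near $x_t$ for every $t$, so the simulation agrees with the true run. By Cauchy--Schwarz,
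\[
g_p(x_p)\ge\frac{L}{8p}\Big(a-\frac c2-pc\Big)^2\ge\frac{LR^2}{32p^2}.
\]
Taking expectations and fixing the worst choice of $(u_j)$ proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:det}}

Choose $\gamma\in(\beta,\alpha)$, and then choose $k$ so large that
\begin{equation}\label{eq:k}
\alpha(k-3)>\gamma k+4,\qquad c+\beta(k+4)<\gamma k .
\end{equation}
Put $Q=\lfloor n^{\gamma k}\rfloor$ and $\tau=\gamma k+1$. Since $LR^2=384k^4n^{k+4}$, we have $Q\ge n^c(LR^2)^\beta$ for large $n$. All asymptotics below are for fixed $k$ and $n\to\infty$.

\vspace{2mm}
\noindent\textbf{Step 1: two functions that agree on a given list.}
We claim that, for large $n$ and every list $\F$ of $Q$ subsets of $V$, there are monotone submodular functions $g_\F,g'_\F:2^V\to[0,k]$ with these properties:
\begin{enumerate}
\item[(a)] $g_\F(S)=g'_\F(S)$ for all $S$ in $\F$.
\item[(b)] $g'_\F(S)\le\tau+1$ whenever $|S|\le k$.
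\item[(c)] The average of $g_\F$ over the sets of size $k$ is at least $k-2$.
\item[(d)] $g_\F(S)=k$ for all but at most $2n^k$ sets $S$.
\end{enumerate}

Let $C(\cdot\mid\cdot)$ be plain conditional Kolmogorov complexity. Encode a set as the sorted list of its elements, let $w$ encode $(n,\F)$, and put $\kappa(S)=C(S\mid w)/\log_2n$. A member of $\F$ is described by its index, so $\kappa\le\tau$ on $\F$ for large $n$. By counting programs, at most $2n^u$ sets have $\kappa(S)<u$.

We use the basic inequality for Kolmogorov complexity, a consequence of symmetry of information \citep[see][]{hammer}. For strings $a_1,a_2,a_3$ of total length $l$,
\[
C(a_1\mid w)+C(a_1,a_2,a_3\mid w)\le C(a_1,a_2\mid w)+C(a_1,a_3\mid w)+O(\log l),
\]
uniformly in $w$. Let $|S|<k^3$ and let $i,j\notin S$ be distinct. Apply the inequality to $(S,i,j)$, which has length $O(\log n)$. The tuples $(S,i)$, $(S,j)$, $(S,i,j)$ and the corresponding unions determine each other up to $O(1)$ bits. Hence
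\begin{equation}\label{eq:local}
\kappa(S)\le\kappa(S+i)+\eta,\qquad
\kappa(S)+\kappa(S+i+j)\le\kappa(S+i)+\kappa(S+j)+\eta,
\end{equation}
where $\eta=O(\log\log n/\log n)$ uniformly in $\F$.

For any $\eta\ge0$, the inequalities \eqref{eq:local} survive when the function is replaced by its minimum with a constant. This is clear for the first inequality. It is also clear for the second if neither value on its right side is truncated. If the value at $S+i$ is truncated, then it is at least the truncated value at $S+i+j$, and the first inequality for $j$ covers the remaining terms. The case of $S+j$ is symmetric.

Now define
\[
g_\F(S)=\min\Big\{k,\ \kappa(S)+\sqrt{|S|/k}\Big\},\qquad
g'_\F(S)=\min\Big\{k,\ \min\{\kappa(S),\tau\}+\sqrt{|S|/k}\Big\}.
\]
On $\{0,\dots,k^3+1\}$, the function $\sqrt{s/k}$ has positive first differences and negative second differences, and these do not depend on $n$. For large $n$, adding it therefore absorbs $\eta$. So both $g_\F$ and $g'_\F$ satisfy \eqref{eq:local} with $\eta=0$ when $|S|<k^3$. Both equal $k$ on all sets of size at least $k^3$. Hence both are monotone and submodular.

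Property (a) holds because $\kappa\le\tau$ on $\F$, and (b) is immediate. The counting bound gives (d). It also gives (c), because the fraction of $k$-sets with $g_\F<k-1$ is at most $2n^{k-1}/\binom nk=o(1)$.

\vspace{2mm}
\noindent\textbf{Step 2: the instances.}
Let $\Omega$ be the set of pairs $\omega=(\F,j)$, where $\F$ is a list as above and $j\in[k]$. Write points as $x=(u,p)\in\R^{2^V}\times\R^\Omega$. With $\mathbf e_\omega$ a standard basis vector, set
\[
x^\omega=\big((k-g_\F(S))_{S\subseteq V},\ \mathbf e_\omega\big),\qquad
\X=\operatorname{conv}\{x^\omega:\omega\in\Omega\}.
\]
By (d), $\|x^\omega\|^2\le3k^2n^k$, so $\X$ has diameter at most $R$. Fix any $x_0\in\X$. For $\omega=(\F,j)$, define
\[
a_0(x,S)=k-u_S,\qquad a_\omega(x,S)=a_0(x,S)-p_\omega\big(g_\F(S)-g'_\F(S)\big).
\]
These functions are affine and $2k$-Lipschitz in $x$. For $x\in\X$, the set function $a_0(x,\cdot)$ is the mixture of the functions $g_{\F'}$ with weights $p_{(\F',j')}$. The function $a_\omega(x,\cdot)$ is the same mixture with $g'_\F$ in position $\omega$. Both are nonnegative, monotone and submodular.

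To obtain these properties outside $\X$ as well, let $\sigma=1/(4kn^2)$ and
\[
H(x)=\min_{x'}\Big\{\dist(x',\X)+\frac{\|x-x'\|^2}{2\sigma}\Big\}.
\]
This Moreau envelope is convex, $1$-Lipschitz and $(1/\sigma)$-smooth. It vanishes on $\X$ and satisfies $H\ge\dist(\cdot,\X)-\sigma/2$. Put $\psi=4k(H+\sigma/2)$ and $\chi(s)=1+s(2n-s)$, and define
\[
f_\omega(x,S)=a_\omega(x,S)+\chi(|S|)\,\psi(x)\qquad(\omega\in\Omega\cup\{0\}).
\]
Let $x$ be at distance $\Delta$ from $\X$. Then $a_\omega(x,\cdot)$ violates nonnegativity, monotonicity and local submodularity by at most $2k\Delta$, $4k\Delta$ and $8k\Delta$, respectively. On $\{0,\dots,n\}$, the values and first differences of $\chi$ are at least $1$, and its second differences equal $-2$. Since $\psi(x)\ge4k\Delta$, the function $f_\omega(x,\cdot)$ is nonnegative, monotone and submodular for every $x$.

Since $0\le\chi\le2n^2$, each $f_\omega(\cdot,S)$ is convex and $32k^2n^4$-smooth, with bounded gradient. On $\X$, the added term $\chi(|S|)\psi(x)$ lies in $[0,1]$.

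\vspace{2mm}
\noindent\textbf{Step 3: the adversary.}
Run the algorithm on $f_0$. If it makes more than $Q$ queries, we are done. Otherwise, pad the queried sets to a list $\F$ of length $Q$, and let $\hat x=(u,p)\in\X$ be the output. Choose $j$ such that $\omega=(\F,j)$ has $p_\omega\le1/k$.

By (a), the functions $f_\omega(\cdot,S)$ and $f_0(\cdot,S)$ are identical for every queried set $S$. So the algorithm also returns $\hat x$ on $f_\omega$. For that instance, (b) and (c) give
\[
\OPT\le\bar\phi(x^\omega)\le\tau+2=\gamma k+3,\qquad
\bar\phi(\hat x)\ge(1-1/k)(k-2)\ge k-3 .
\]
By \eqref{eq:k}, $\alpha\bar\phi(\hat x)>\OPT+1$. \qed

\subsection{Proof of Lemma~\ref{lem:accel}}\label{app:accel}

Let $\Psi_s(x,y)=\sum_iy_i\Tan_{z_s}g_i(x)-b(x)$ and $\Phi_s(x)=\max_{y\in\Y}\Psi_s(x,y)$. The function $\Phi_s$ is convex. Since the vectors in $\Y$ are nonnegative with sum $k$,
\[
\Phi_s(x)\le\Phi(x)\le\Phi_s(x)+\frac{kL'}2\|x-z_s\|^2 .
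\]
We have $w_s-z_s=(s/\Gamma_s)(v_s-v_{s-1})$, $s^2/\Gamma_s\le2$ and $kL'\le\rho/2$. Therefore
\begin{align*}
\Gamma_s\Phi(w_s)&\le\Gamma_s\Phi_s(w_s)+\frac\rho2\|v_s-v_{s-1}\|^2\\
&\le\Gamma_{s-1}\Phi(w_{s-1})+s\,\Phi_s(v_s)+\frac\rho2\|v_s-v_{s-1}\|^2 .
\end{align*}
The saddle point exists because its objective is strongly convex in $x$ and affine in $y$, and $\Y$ is compact. It satisfies $\Phi_s(v_s)=\Psi_s(v_s,y_s)$. Moreover, $v_s$ minimizes the $\rho$-strongly convex function $s\Psi_s(\cdot,y_s)+\frac\rho2\|\cdot-v_{s-1}\|^2$ over $\X$. Hence, for every $x\in\X$,
\[
\Gamma_s\Phi(w_s)\le\Gamma_{s-1}\Phi(w_{s-1})+s\,\Psi_s(x,y_s)+\frac\rho2\left(\|x-v_{s-1}\|^2-\|x-v_s\|^2\right).
\]
Summing over $s$ and dividing by $\Gamma_N$ gives \eqref{eq:accel}. \qed

\vspace{2mm}
\noindent\textbf{Inexact steps.}
Given $y_s$, the minimizer $v_s$ is one projection onto $\X$. If we only have $\Phi_s(v_s)\le\Psi_s(v_s,y_s)+\xi$, the same proof adds $\xi$ to the right side of \eqref{eq:accel}. The proofs below combine copies of \eqref{eq:accel} with total weight at most one, so $\epsilon$ becomes $\epsilon+\xi$ in Theorems~\ref{thm:MG}--\ref{thm:MCG}. The defect $\Phi_s(v_s)-\Psi_s(v_s,y_s)$ is the Frank--Wolfe gap of the smooth concave dual at $y_s$. It is thus at most $\xi$ once the dual is solved to accuracy of order $\xi^2$, which the ellipsoid method achieves at a cost logarithmic in $1/\xi$.

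\subsection{Proof of Theorem~\ref{thm:MG}: Minorant Greedy (MG) Convergence}

We analyze both options of Algorithm~\ref{alg:MG} together.

\begin{lemma}\label{lem:master}
Suppose that $0<h\le1/k$ and that $f(\cdot,S)$ is $L$-smooth for every set queried by Algorithm~\ref{alg:MG}. Then $\bar\phi(\hat x)\le U$ always holds. For every fixed $x\in\X$, the final sets satisfy
\[
\big(1-(1-h)^T\big)\,\E U\le\E\Big[\frac1m\sum_af(x,S^a)\Big]+\frac{2khL\|x-x_0\|^2}{N(N+1)} .
\]
\end{lemma}

\begin{proof}
At all times, $\ell^a$ is an affine minorant of $f(\cdot,S^a)$. This holds initially because $f\ge0$, and each update preserves it. Averaging \eqref{eq:greedy} over $a$ gives
\[
f(\cdot,B)\le\sum_{i\in B}g_i-b\le\Phi\qquad\text{for every base }B.
\]
By monotonicity, the maximum defining $\bar\phi$ is attained at a base. Hence $\bar\phi(x_t)\le U_t$ for all $t$.

Let $\Lambda_t$ be the value of $\frac1m\sum_a\ell^a(x)$ after round $t$, and let $v^{(t)}$ be the value of $v$ at that time. Thus $\Lambda_0=0$ and $v^{(0)}=x_0$. Define
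\[
\eta_t=\frac{\rho_t}{N(N+1)}\left(\|x-v^{(t-1)}\|^2-\|x-v^{(t)}\|^2\right).
\]
Let $\E_t$ denote expectation conditional on everything before $B_t$ is drawn. Each pair $(S^a,\ell^a)$ is updated with element $i$ with probability $h\bar y_i$, and is left unchanged with probability $1-kh$. Since $\rho_t\ge2kL$, linearity of $\M_i$ and Lemma~\ref{lem:accel} give
\begin{align*}
\E_t\Lambda_t&=(1-kh)\Lambda_{t-1}+h\sum_i\bar y_i\,\M_ig_i(x)\\
&\ge(1-kh)\Lambda_{t-1}+h\big(U_t+(k-1)\Lambda_{t-1}-\eta_t\big)\\
&=(1-h)\Lambda_{t-1}+h(U_t-\eta_t).
\end{align*}
Put $\omega_t=h(1-h)^{T-t}$, so that $\sum_t\omega_t=1-(1-h)^T$. Unrolling the recursion and using $U\le U_t$, we get
\begin{equation}\label{eq:unroll}
\big(1-(1-h)^T\big)\,\E U\le\E\Lambda_T+\E\sum_t\omega_t\eta_t .
\end{equation}
The minorant property gives $\Lambda_T\le\frac1m\sum_af(x,S^a)$. Since $\omega_t\rho_t=2khL$ for every $t$, the last sum telescopes to at most $2khL\|x-x_0\|^2/(N(N+1))$.
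\end{proof}

In Option~I, the current set has at most $t-1$ elements before round $t$. So all queried sets and the final set are feasible, and Lemma~\ref{lem:master} gives \eqref{eq:MG}. At $x=x^*$, the right side of \eqref{eq:MG} is at most $\OPT+\epsilon$. Each round queries at most $n$ sets at the points $z_1,\dots,z_N$ and $x_t$, for a total of at most $nk(N+1)$ queries. \qed

\subsection{Proof of Corollary~\ref{cor:sc}}

In each round of MG, replace the call to \textsc{Accel} by $j+1$ calls on the same $\Phi$, with $\rho=2kL$ and $N=\lceil4\sqrt{L/\mu}\rceil$. The first call starts at $x_0$, and each later call starts at the preceding output $w$. The round uses the outputs of the last call.

The function $\Phi$ is $k\mu$-strongly convex. Let $\tilde x$ be its minimizer over $\X$, and put $\nu=\rho/(N(N+1))\le k\mu/8$. The affine function $\sum_i\bar y_i\M_ig_i-b$ is at most $\Phi$. So \eqref{eq:accel} at $x=\tilde x$ gives
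\[
\frac{k\mu}2\|w-\tilde x\|^2+\nu\|v^+-\tilde x\|^2\le\nu\|v-\tilde x\|^2 .
\]
Thus $\|w-\tilde x\|\le\|v-\tilde x\|/2$ and $\|v^+-\tilde x\|\le\|v-\tilde x\|$. In the last call we therefore have $\|v-v^+\|\le2^{1-j}D$. For every $x\in\X$, the error term of that call in \eqref{eq:accel} is at most
\[
\nu\cdot2D\cdot2^{1-j}D\le k\mu D^22^{-j-1}.
\]
This is at most $\epsilon$ for $j=\lceil\log_2(2+k\mu D^2/\epsilon)\rceil$. The derivation of \eqref{eq:unroll} now applies with $\epsilon$ in place of $\eta_t$. At $x=x^*$ it gives $\alpha_k\E U\le\OPT+\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:MLS}: Minorant Local Search (MLS) Convergence}

The next inequality is the analysis of \citet{bf}, written for a base that need not be locally optimal.

\begin{lemma}\label{lem:bf}
For every $x$ and every colored base $A$,
\[
(1-q^{-r})\,\bar\phi(x)\le\max_{y\in\Y_A}\sum_\pi y_\pi G(x,A^\pi)-kG(x,A)+f(x,A).
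\]
\end{lemma}

\begin{proof}
We omit $x$ from the notation and write $\varphi_s=\varphi_s(x,A)$. Let $O$ be a base attaining $\bar\phi$. There is a bijection $o:A\to O$ that fixes $A\cap O$ and makes every $A-j+o(j)$ a base \citep[Corollary~39.12a]{schrijver}. Let $y\in\Y_A$ put weight $1/r$ on each move $(j,o(j),c)$.

Fix $J$ with $|J|=s\ge1$. For $\pi=(j,o(j),c)$, the set $(A^\pi)_J$ equals $A_J-j+o(j)$ if $c\in J$, and $A_J-j$ otherwise. Hence
\begin{align*}
\sum_\pi y_\pi\big[f((A^\pi)_J)-f(A_J)\big]
&=\frac sr\sum_{j\in A}\big[f(A_J-j+o(j))-f(A_J-j)\big]\\
&\qquad-\sum_{j\in A_J}\big[f(A_J)-f(A_J-j)\big]\\
&\ge\frac sr\big[f(O)-f(A_J)\big]-\sum_{c\in J}\big[f(A_J)-f(A_{J-c})\big].
\end{align*}
For the first sum, each term is at least $f(A_J+o(j))-f(A_J)$, and these marginals add up to at least $f(O)-f(A_J)$. For the second sum, we applied submodularity within each color class.

The average of the last expression over all $J$ of size $s$ is $s\,[f(O)/r-q\varphi_s+\varphi_{s-1}]$. Multiply by $q^{s-1-r}/s$ and sum over $s$. The terms $\varphi_s$ telescope, and we obtain
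\[
\sum_\pi y_\pi G(A^\pi)-kG(A)\ge(1-q^{-r})f(O)-\varphi_r+q^{-r}\varphi_0 .
\]
Finally, $\varphi_r=f(A)$ and $\varphi_0\ge0$.
\end{proof}

Throughout Algorithm~\ref{alg:MLS} we have $\ell\le G(\cdot,A)$. Lemma~\ref{lem:bf} therefore gives $(1-q^{-r})\bar\phi\le\Phi$, and so $\bar\phi(x_t)\le U_t$.

The potential $G$ is a nonnegative combination of values of $f$ on independent sets, with total weight at most $r$. Hence each $g_\pi$ is convex and $(r+1)L$-smooth, and $G(x^*,A)\le r\,\OPT$ for every colored base $A$.

Let $\Lambda_t$ be the value of $\ell(x^*)$ after round $t$, and let $v^{(t)}$ be the value of $v$ at that time. Let $\E_t$ condition on everything before the move of round $t$ is drawn. For every $\pi$, the minorant $\M_\pi f(\cdot,A)$ is at most $\OPT$ at $x^*$. Lemma~\ref{lem:accel} at $x^*$ thus gives
\[
(1-q^{-r})U_t\le\OPT+k(\E_t\Lambda_t-\Lambda_{t-1})+\frac{\rho\left(\|x^*-v^{(t-1)}\|^2-\|x^*-v^{(t)}\|^2\right)}{N(N+1)} .
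\]
Take expectations and average over $t$. Using $\Lambda_0=0$, $\Lambda_T\le r\,\OPT$, $kr/T=1/(2r)$ and $\rho/T\le2L$, we get
\[
(1-q^{-r})\,\E U\le\Big(1+\frac1{2r}\Big)\OPT+\epsilon .
\]
Since $U\ge\OPT$, the output is a certified solution with ratio $1-q^{-r}-1/(2r)$. Since $q^{r+1}\ge e$, this ratio is at least $1-q/e-1/(2r)\ge1-1/e-\delta$.

At each point, the algorithm evaluates only independent sets of the form $A_J-j$ or $A_J-j+o$, and there are at most $2^rk(n+1)$ of them. The total number of queries is at most $T\,2^rk(n+1)(N+1)$. \qed

\subsection{Proof of Theorem~\ref{thm:MCG}: Minorant Continuous Greedy (MCG) Convergence}

We use two known facts. Let $g$ be nonnegative, monotone and submodular, and let $W$ be a random set that contains each $i$ independently with probability $z_i$.
\begin{enumerate}
\item[(F1)] If $\sum_{i\in P}z_i\le\operatorname{rank}(P)$ for all $P\subseteq V$, then $\E g(W)\le\max_{S\in\I}g(S)$. This is the pipage rounding guarantee of \citet{ccpv}.
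\item[(F2)] If all marginal values of $g$ are at most $1$, then $\E e^{\delta g(W)}\le\exp\big((e^\delta-1)\E g(W)\big)$ for $\delta\ge0$. This is the moment bound for self-bounding functions \citep[Theorem~6.12]{blm}. It applies because $0\le g(W)-g(W-i)\le1$ and $\sum_i[g(W)-g(W-i)]\le g(W)$.
\end{enumerate}

The bases $B_t$ depend on earlier samples, so the sets $S^a$ do not have product distributions. The following lemma controls the effect of this dependence.

\begin{lemma}\label{lem:adaptive}
The final sets of MCG satisfy $\E\big[\frac1m\sum_af(x^*,S^a)\big]\le(1+2\delta)\OPT$.
\end{lemma}

\begin{proof}
All singletons are independent, so every marginal value of $f(x^*,\cdot)$ is at most $\OPT$. If $\OPT=0$, then $f(x^*,\cdot)\equiv0$ and there is nothing to prove. Otherwise, let $g=f(x^*,\cdot)/\OPT$.

We realize the updates with independent exponential random variables $E_{a,t,i}$ of rate one. In round $t$, pair $a$ is updated with the element $i\in B_t$ that minimizes $E_{a,t,i}$, provided this minimum is at most $\lambda$. The variables of round $t$ are independent of $B_t$ and of the past. So each $i\in B_t$ is selected with probability $(1-e^{-k\lambda})/k=h$, as the algorithm requires.

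For a \emph{fixed} sequence of bases $\sigma=(B_1,\dots,B_T)$, define
\[
W^a_\sigma=\{i:\ i\in B_t\text{ and }E_{a,t,i}\le\lambda\text{ for some }t\},\qquad
Z_\sigma=\sum_ag(W^a_\sigma).
\]
For the sequence that the algorithm actually draws, $S^a\subseteq W^a_\sigma$. Hence $\sum_ag(S^a)\le\max_\sigma Z_\sigma$.

Fix $\sigma$ and let $y=\frac1T\sum_t\mathbf 1_{B_t}\in\K$. The sets $W^1_\sigma,\dots,W^m_\sigma$ are mutually independent, and each has the product distribution with marginals $z_i=1-e^{-\theta y_i}$. Let $P\subseteq V$ be nonempty and put $u=\operatorname{rank}(P)/|P|\in[1/n,1]$. If $u<1$, then
\[
\theta u\le u+u^2/2\le-\ln(1-u).
\]
Thus $1-e^{-\theta u}\le u$, and this also holds for $u=1$. By concavity,
\[
\sum_{i\in P}z_i\le|P|\,(1-e^{-\theta u})\le\operatorname{rank}(P).
\]
Now (F1) gives $\E g(W^a_\sigma)\le1$, and (F2) gives $\E e^{\delta Z_\sigma}\le\exp(m(e^\delta-1))$. There are at most $n^{kT}$ sequences $\sigma$, so by Jensen's inequality,
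\[
\delta\,\E\max_\sigma Z_\sigma\le\ln\sum_\sigma\E e^{\delta Z_\sigma}\le kT\ln n+m(e^\delta-1)\le m(\delta+2\delta^2).
\]
Dividing by $m\delta$ completes the proof.
\end{proof}

Apply Lemma~\ref{lem:master} at $x^*$ together with Lemma~\ref{lem:adaptive}. Since $kh\le1$ and $U\ge\OPT$,
\[
\big(1-(1-h)^T-2\delta\big)\,\E U\le\OPT+\epsilon .
\]
From $k\lambda\le\theta\delta/2$ and $\theta\le5/4$ we get $hT\ge\theta(1-k\lambda/2)\ge\theta-\delta$. Therefore
\[
1-(1-h)^T\ge1-e^{-\theta+\delta}\ge1-e^{-\theta}-\delta\ge1-\frac1e+\frac1{8n}-\delta,
\]
where the last step uses $1-e^{-u}\ge3u/4$ for $0\le u\le1/2$. This proves the stated ratio. The number of queries is at most $Tmn(N+1)=O(nk^3\delta^{-4}N\log n)$. \qed

\end{document}
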